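\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Li}{\mathscr{L}_i}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}

\title{\LARGE \bf
Plug-and-Play Consensus of Input Feedforward Passive Systems under
Local Interface Conditions: A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the network plug-and-play theorem of
Su, Khong and Su. The theorem concerns two undirected networks of input
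feedforward passive systems with static sector-bounded diffusive
couplings, each satisfying an edgewise passivity condition. If they are
joined at distinct nodes that are non-adjacent within each network, one
inequality per new link guarantees input--output consensus. We replace
the scaled Gershgorin argument and case analysis of the original proof
by completing a scalar square. This proves the theorem under a weaker
interface inequality. An example shows that distinctness of the boundary
nodes, which the original proof uses tacitly, cannot be omitted.
\end{abstract}

\section{Introduction}

Large networks are often assembled from parts that were designed
separately. A plug-and-play criterion certifies the assembled network by
inspecting only the places where the parts meet. The added part may be
one system or a whole subnetwork, and the property considered here is
output consensus in the presence of noise.

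Passivity is a standard route to such criteria, because energy
inequalities can be summed over a graph \cite{arcak}. It also applies to
input feedforward passive (IFP) systems, which may fall short of
passivity by a known amount. Proskurnikov and Mazo \cite{pm} showed that
these systems synchronise under sufficiently weak linear coupling on a
strongly connected graph; see also \cite{prosk}, where diffusive
coupling is viewed as a quadratic constraint. For undirected graphs with
sector-bounded couplings, Su, Khong and Su \cite{sks25} obtained
input--output (IO) consensus from one inequality per edge.

In \cite[Theorem~2]{sks26}, the same authors proved that two networks
satisfying these inequalities can be joined at distinct, non-adjacent
boundary nodes, subject to one further inequality per new link. Theirs
is the only earlier proof of this theorem known to us. It first reduces
consensus to positive definiteness of a matrix indexed by the edges. It
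then computes the entries of that matrix, chooses a diagonal scaling,
and checks the Gershgorin condition on four types of edges. The unscaled
form of this criterion is used again in \cite{sces}.

This paper keeps the reduction and shortens the rest. The slack in the
inequality of an old edge absorbs its interaction with a new link, by
$mx^2+2cx\ge-c^2/m$. The only effect is to lower the passivity index of
the boundary node. Each new link can then be tested as though it joined
two isolated systems, and the condition of \cite{sks26} implies this
test. Completing the square is the scalar case of a Schur complement,
and block elimination has been used for compositional network analysis
in \cite{agarwal,welikala}. No result from these or the other cited
works is needed in the proofs below.

\section{Notation and Preliminaries}

Let $\Ltwoe$ be the space of signals on $[0,\infty)$ that are square
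integrable on every bounded interval. Write
$\langle x,y\rangle_T:=\int_0^T x^\top(t)y(t)\,dt$ and
$\|x\|_T^2:=\langle x,x\rangle_T$.

\begin{definition}[\cite{dv}]
A causal operator $H:\Ltwoe\to\Ltwoe$ is IFP with index
$\nu\in\mathbb{R}$ if, for some constant $\delta\in\mathbb{R}$,
\begin{equation}\label{eq:ifp}
\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\delta,
\quad\forall u\in\Ltwoe,\ \forall T\ge0.
\end{equation}
\end{definition}

\vspace{2mm}

All graphs $\G=(\mathcal{N},\E)$ are finite, simple and undirected. Each
edge is listed once, as $k=(i,j)$, with an arbitrary orientation. Column
$k$ of the incidence matrix $D=[d_{ik}]$ has $d_{ik}=1$, $d_{jk}=-1$ and
zeros elsewhere. Let $\Li$ be the set of edges at node $i$, and let
$r_i:=|\Li|$.

Given numbers $\nu_i\in\mathbb{R}$ on the nodes and $\oa_k=\oa_{ij}>0$
on the edges, define the quadratic form
\begin{equation}\label{eq:Q}
Q_{\G}(x):=\sum_{i\in\mathcal{N}}\nu_i(Dx)_i^2
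+\sum_{k\in\E}\frac{x_k^2}{\oa_k},\quad x\in\mathbb{R}^{\E},
\end{equation}
and the \emph{margin} of the edge $k=(i,j)$,
\begin{equation}\label{eq:margin}
m_k:=\frac{1}{\oa_k}+\nu_i+\nu_j-(r_i-1)|\nu_i|-(r_j-1)|\nu_j|.
\end{equation}
The following is the familiar estimate behind diagonal dominance.
Related estimates appear in the proof of \cite[Corollary~19]{pm} and in
\cite[Section~III-B]{sks25}.

\begin{lemma}\label{lem:margin}
For every graph $\G$, connected or not,
\[
Q_{\G}(x)\ge\sum_{k\in\E}m_kx_k^2,\quad\forall x\in\mathbb{R}^{\E}.
\]
\end{lemma}

The Appendix derives this from $2|ab|\le a^2+b^2$.

\section{Problem description}

We use the model of \cite{sks26}. Each node $i$ of $\G$ carries a causal
operator $H_i:\Ltwoe\to\Ltwoe$ with scalar input and output, and
\begin{equation}\label{eq:model}
y_i=H_iu_i,\quad
u_i=-\sum_{j\sim i}\phi_{ij}(y_i+w_i-y_j-w_j).
\end{equation}
The sum is over the neighbours of $i$, and $w_i\in\Ltwoe$ is noise. The
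couplings are static, with $\phi_{ij}(0)=0$,
$\phi_{ji}(-\xi)=-\phi_{ij}(\xi)$ and
\begin{equation}\label{eq:sector}
0<\ua_{ij}\le\phi_{ij}(\xi)/\xi\le\oa_{ij}<\infty,
\quad\forall\xi\ne0.
\end{equation}

Stack the node signals into $U$, $Y$ and $W$. For an edge $k=(i,j)$, let
$e_k:=y_i+w_i-y_j-w_j$ and $v_k:=\phi_{ij}(e_k)$, and stack these into
$E$ and $V$. Then
\begin{equation}\label{eq:loop}
E=D^\top(Y+W),\qquad U=-DV.
\end{equation}

\begin{definition}[\cite{sks25,sks26}]
The network \eqref{eq:model} achieves IO consensus if there are
constants $\rho>0$ and $\sigma\ge0$ such that, for every $W\in\Ltwoe$,
every solution in $\Ltwoe$ satisfies
\begin{equation}\label{eq:consensus}
\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma,\quad\forall T\ge0.
\end{equation}
\end{definition}

\vspace{2mm}

Suppose that two networks with positive margins are joined by new edges.
The problem is to deduce \eqref{eq:consensus} for the joined network
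from data near those edges.

\section{Main Results}

Section~\ref{sec:fixed} recalls why positive definiteness of
\eqref{eq:Q} gives consensus. Section~\ref{sec:pnp} proves the
plug-and-play theorem.

\subsection{Consensus in a fixed network}\label{sec:fixed}

The following energy argument is that of \cite{sks25,sks26}. We include
it to keep the proof self-contained.

\begin{theorem}\label{thm:energy}
Consider the network \eqref{eq:model}--\eqref{eq:sector}, where each
$H_i$ is IFP with index $\nu_i$. If $Q_{\G}$ is positive definite, then
the network achieves IO consensus.
\end{theorem}

\begin{proof}
The claim is trivial if there are no edges. Otherwise, choose $\kappa>0$
with $Q_{\G}(x)\ge\kappa|x|^2$ for all $x$. Let $\ua:=\min\ua_{ij}$ and
$\Delta:=|\sum_i\delta_i|$, where $\delta_i$ is the constant in
\eqref{eq:ifp} for $H_i$. By \eqref{eq:sector}, $v_ke_k\ge v_k^2/\oa_k$
and $|v_k|\ge\ua|e_k|$. Hence \eqref{eq:loop} and \eqref{eq:ifp} give
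\begin{align*}
\langle V,D^\top W\rangle_T
&=\langle U,Y\rangle_T+\langle V,E\rangle_T\\
&\ge\int_0^TQ_{\G}(V(t))\,dt-\Delta\ge\kappa\|V\|_T^2-\Delta.
\end{align*}
The left-hand side is at most $\|V\|_T\|D^\top W\|_T$. Solving the
quadratic inequality yields
\[
\|V\|_T\le\|D^\top W\|_T/\kappa+\sqrt{\Delta/\kappa}.
\]
Finally, $D^\top Y=E-D^\top W$ gives
$\|D^\top Y\|_T\le\|V\|_T/\ua+\|D^\top W\|_T$, and \eqref{eq:consensus}
follows.
\end{proof}

\subsection{Network plug-and-play consensus}\label{sec:pnp}

Let $\G_0$ be the disjoint union of two connected graphs $\G_1$ and
$\G_2$, and call its edges \emph{internal}. Form $\G_{12}$ by adding a
set $\E_{12}$ of \emph{boundary edges} $(p,q)$, with $p$ in $\G_1$ and
$q$ in $\G_2$. Their ends form the set $\B$ of \emph{boundary nodes}.
Write the incidence matrix of $\G_{12}$ as $[\,D_0\ \ \hat D\,]$, with
the internal edges first. From now on, $\Li$, $r_i$ and $m_k$ refer to
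$\G_0$, that is, to the networks before they are joined.

\begin{assumption}\label{as:boundary}
No two boundary edges share a node, and no internal edge joins two
boundary nodes.
\end{assumption}

This is \cite[Assumption~1]{sks26}, with the non-adjacent boundary nodes
understood to be distinct. Distinctness is not written out there, but
the proof uses it by counting exactly one boundary edge at each boundary
node. Section~\ref{sec:example} shows that the theorem is false without
it.

When the internal margins are positive, define for $i\in\B$
\begin{equation}\label{eq:nuhat}
\gamma_i:=\min_{k\in\Li}\frac{m_k}{|\nu_i|},\qquad
\hat\nu_i:=\nu_i-\sum_{k\in\Li}\frac{\nu_i^2}{m_k},
\end{equation}
and put $\gamma_{pq}:=\min\{\gamma_p,\gamma_q\}$. We set
$\gamma_i=\infty$ if $r_i|\nu_i|=0$, and $1/\infty=0$. With condition
\eqref{eq:old}, the next result is \cite[Theorem~2]{sks26}.

\vspace{2mm}

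\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model}--\eqref{eq:sector}. Suppose that
each $H_i$ is IFP with index $\nu_i\in\mathbb{R}$ and that $m_k>0$ for
every internal edge $k$. Then $\G_1$ and $\G_2$ achieve IO consensus.
Under Assumption~\ref{as:boundary}, so does $\G_{12}$, provided that
every $(p,q)\in\E_{12}$ satisfies
\begin{equation}\label{eq:old}
\frac{1}{\oa_{pq}}+\nu_p+\nu_q>
\frac{r_p|\nu_p|+r_q|\nu_q|}{\gamma_{pq}}
\end{equation}
or, more generally,
\begin{equation}\label{eq:new}
\frac{1}{\oa_{pq}}+\hat\nu_p+\hat\nu_q>0.
\end{equation}
\end{theorem}

\vspace{2mm}

\begin{proof}
The first claim follows from Lemma~\ref{lem:margin} and
Theorem~\ref{thm:energy}. Each of the $r_p$ internal edges at $p$ has
$|\nu_p|/m_k\le1/\gamma_{pq}$, so
$\hat\nu_p\ge\nu_p-r_p|\nu_p|/\gamma_{pq}$, and likewise for $q$. Thus
\eqref{eq:old} implies \eqref{eq:new}. By Theorem~\ref{thm:energy}, it
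remains to show that \eqref{eq:new} makes $Q_{\G_{12}}$ positive
definite.

Let $x$ and $z$ be real vectors on the internal and boundary edges,
respectively, and put $b:=\hat Dz$. Since $b$ vanishes outside $\B$,
expanding \eqref{eq:Q} gives
\begin{align}
Q_{\G_{12}}(x,z)={}&Q_{\G_0}(x)
+\sum_{i\in\B}\sum_{k\in\Li}2\nu_ib_id_{ik}x_k\nonumber\\
&+\sum_{i\in\B}\nu_ib_i^2
+\sum_{(p,q)\in\E_{12}}\frac{z_{pq}^2}{\oa_{pq}}.\label{eq:expand}
\end{align}
No internal edge has two ends in $\B$, so Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:share}
Q_{\G_0}(x)\ge\sum_{i\in\B}\sum_{k\in\Li}m_kx_k^2.
\end{equation}
Insert this in \eqref{eq:expand} and complete the square in each $x_k$:
\[
m_kx_k^2+2\nu_ib_id_{ik}x_k\ge-\nu_i^2b_i^2/m_k.
\]
By the definition of $\hat\nu_i$, the result is
\begin{equation}\label{eq:key}
Q_{\G_{12}}(x,z)\ge\sum_{i\in\B}\hat\nu_ib_i^2
+\sum_{(p,q)\in\E_{12}}\frac{z_{pq}^2}{\oa_{pq}}.
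\end{equation}
Boundary edges share no node, so $b_p=-b_q=z_{pq}$, and the right-hand
side equals
\[
\sum_{(p,q)\in\E_{12}}
\Big(\frac{1}{\oa_{pq}}+\hat\nu_p+\hat\nu_q\Big)z_{pq}^2.
\]
By \eqref{eq:new}, this is positive if $z\ne0$. If $z=0$ and $x\ne0$,
then $Q_{\G_{12}}(x,0)=Q_{\G_0}(x)>0$ by Lemma~\ref{lem:margin}.
\end{proof}

\vspace{2mm}

\begin{remark}
If $\G_2$ is a single node $q$ attached by one edge, then $r_q=0$ and
$\gamma_{pq}=\gamma_p$. Theorem~\ref{thm:main} therefore contains the
single-node result \cite[Theorem~1]{sks26}, with no separate argument.
\end{remark}

\begin{remark}\label{rem:general}
The same proof covers an arbitrary set $\E_{12}$ if the interface
condition is adjusted. Keep the IFP and margin hypotheses, but drop
Assumption~\ref{as:boundary}. For each internal edge with both ends in
$\B$, replace $m_k$ by $m_k/2$ in \eqref{eq:nuhat} and \eqref{eq:share}.
Then \eqref{eq:share} remains true, and so does \eqref{eq:key}. The
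right-hand side of \eqref{eq:key} is the form \eqref{eq:Q} of the graph
$(\B,\E_{12})$ with indices $\hat\nu_i$. Let $\hat r_i$ be the degrees
in that graph. By Lemma~\ref{lem:margin}, this form is positive
definite, and hence $\G_{12}$ achieves IO consensus, if every
$(p,q)\in\E_{12}$ satisfies
\begin{equation}\label{eq:general}
\frac{1}{\oa_{pq}}+\hat\nu_p+\hat\nu_q>
(\hat r_p-1)|\hat\nu_p|+(\hat r_q-1)|\hat\nu_q|.
\end{equation}
\end{remark}

\section{Numerical Example}\label{sec:example}

Let $\G_1$ be the edge $(1,2)$, and let $\G_2$ be the path with edges
$(3,4)$ and $(4,5)$. Every node carries $H_i=-1/(s+1)$, initially at
rest. This system has $\boldsymbol{\rm L}_2$ gain $1$, so it is IFP with
index $-1$. All couplings are linear, with gain $0.1$ on internal edges
and gain $\alpha>0$ on boundary edges. Then $m_{(1,2)}=8$ and
$m_{(3,4)}=m_{(4,5)}=7$, and \eqref{eq:nuhat} gives
\[
\gamma_2=8,\quad\gamma_3=\gamma_5=7,\quad
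\hat\nu_2=-\tfrac98,\quad\hat\nu_3=\hat\nu_5=-\tfrac87.
\]

First take $\E_{12}=\{(2,3)\}$. Condition \eqref{eq:old} reads
$\alpha<7/16=56/128$, while \eqref{eq:new} reads $\alpha<56/127$. Thus
\eqref{eq:new} is strictly weaker than \eqref{eq:old}.

Next take $\E_{12}=\{(2,3),(2,5)\}$. No internal edge joins two boundary
nodes, but the boundary edges share node $2$. Condition \eqref{eq:old}
still reads $\alpha<7/16$, whereas \eqref{eq:general} reads
$\alpha<28/95$. The closed loop is
\[
\dot Y=-Y+L(Y+W),\quad Y(0)=0,
\]
where $L:=D\,\mathrm{diag}\{\oa_k\}D^\top$ and $D$ is the incidence
matrix of $\G_{12}$. For $\xi=[-7,63,-32,8,-32]^\top$, one finds
\[
\xi^\top L\xi=810+18050\,\alpha,\qquad|\xi|^2=6130.
\]
If $\alpha>28/95$, the first number exceeds the second, so $L$ has an
eigenvalue $\lambda>1$. A corresponding eigenvector $\zeta$ has
$D^\top\zeta\ne0$, and the constant input $W\equiv\zeta$ produces
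\[
Y(t)=\frac{\lambda}{\lambda-1}\big(e^{(\lambda-1)t}-1\big)\zeta.
\]
Now $\|D^\top Y\|_T$ grows exponentially while $\|D^\top W\|_T$ grows as
$\sqrt T$, so IO consensus fails.

In particular, $\alpha=0.4$ satisfies \eqref{eq:old} without giving
consensus. The boundary nodes in \cite[Assumption~1]{sks26} must
therefore be taken to be distinct. The calculation also shows that the
threshold $28/95$ given by \eqref{eq:general} cannot be raised in this
example.

\section{Conclusion}

This paper derived the plug-and-play theorem of \cite{sks26} from an
energy estimate and two scalar inequalities. For IFP networks with
sector-bounded couplings, positive internal margins and distinct,
non-adjacent boundary nodes, it suffices to lower each boundary index to
$\hat\nu_i$ and apply the two-node test \eqref{eq:new}. Other interfaces
are covered by the adjusted test in Remark~\ref{rem:general}.

The argument relies on the factorisation \eqref{eq:loop}, which comes
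from the symmetry of the couplings. An analogue for directed graphs is
left for future work.

\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:margin}}. Square
$(Dx)_i=\sum_{k\in\Li}d_{ik}x_k$ and bound each cross term by
$2|x_kx_l|\le x_k^2+x_l^2$. Each $k\in\Li$ occurs in $r_i-1$ cross
terms, so
\[
\nu_i(Dx)_i^2\ge\big(\nu_i-(r_i-1)|\nu_i|\big)\sum_{k\in\Li}x_k^2.
\]
Sum over $i$ and add $\sum_kx_k^2/\oa_k$. The coefficient of $x_k^2$ on
the right is then $m_k$.$\hfill\blacksquare$

\end{document}
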